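\documentclass[5p]{elsarticle}

\usepackage{amsmath,amssymb,enumerate}
\usepackage[utf8]{inputenc}
\biboptions{authoryear}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\F{\mathcal{F}}
\def\Nb{\mathcal{N}}
\def\Ring{\mathcal{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{claim}{Claim}
\newdefinition{defin}[teo]{Definition}
\newdefinition{rem}[teo]{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}
\def\mer{\hfill$\circ$}

\begin{document}

\begin{frontmatter}

\title{Nonrobustness of asymptotic stability of impulsive systems\\ can persist under all small modeling errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

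\begin{abstract}
When impulses can be arbitrarily frequent, zero-input global uniform asymptotic stability of an impulsive system need not be robust to small inputs. The known counterexample is finely tuned, which leaves open whether the phenomenon is exceptional. For a suitable fixed impulse-time sequence, we construct a set of planar time-invariant flow and jump maps, open in the Lipschitz topology, on which it always occurs. All systems in this set are exponentially stable under zero input, with common constants, and have the uniformly bounded-energy input/bounded state (UBEBS) property. None of them is totally stable (TS), converging-input converging-state (CICS) or integral input-to-state stable (iISS). For another sequence, the failure of CICS and iISS persists around a $C^\infty$ system. We also prove that the dimension and the topology are optimal. For locally Lipschitz time-invariant maps, additive inputs and any impulse-time sequence, a stability estimate shared by all nearby models does imply TS, CICS and, together with UBEBS, iISS, provided that the state is scalar or that nearness is measured with a modulus of continuity weaker than the Lipschitz one.
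\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The state of an impulsive system follows a differential equation, given by the flow map, except at a prescribed sequence of instants, where it is reset by the jump map. Asymptotic stability of such a system is usually defined by a bound that decays with the elapsed time, regardless of the number of jumps \citep{hlt08}.

For ordinary differential equations with suitably regular right-hand side, zero-input global uniform asymptotic stability (0-GUAS) is automatically robust. It implies total stability (TS) \citep{hahn67} and the converging-input converging-state (CICS) property \citep{sontag03}. Together with the uniformly bounded-energy input/bounded state (UBEBS) property, it implies integral input-to-state stability (iISS) \citep{asw00}. \citet{hm20a} discovered that all three implications fail for impulsive systems, even with time-invariant maps and whatever gains are used to measure the input energy. The known remedies either bound the number of impulses in terms of the elapsed time, or require that jumps also contribute to the decay \citep{hmc19,hm20b}, as in the theory of hybrid systems \citep{gst12}.

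The counterexample of \citet{hm20a} is scalar, and its jump map has an infinite sequence of semistable fixed points. Such points are destroyed by arbitrarily small changes of the map. One may therefore hope that nonrobustness is confined to degenerate models, and that a system which stays stable under \emph{every} small modeling error also tolerates small disturbances. Smooth dynamics lends support to this hope. For a diffeomorphism of a compact manifold whose periodic orbits are hyperbolic, points that can be joined under arbitrarily small disturbances can be joined by a true orbit of a $C^1$-close diffeomorphism \citep{bc04}.

This paper determines when the hope is justified, for time-invariant maps and additive inputs. We first show that it fails in the plane. For a suitable impulse-time sequence there is an open ball of flow and jump maps, in the Lipschitz norm, whose members are all UBEBS and satisfy one and the same exponential estimate under zero input. Yet each of them can be driven from the origin to the unit circle by inputs of arbitrarily small magnitude and energy (Theorem~\ref{thm:open}). The three implications above thus fail on an open set. For CICS and iISS, the ball can be centered at a $C^\infty$ system (Theorem~\ref{thm:smooth}).

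We then show that no such ball exists in dimension one, nor in any dimension if the Lipschitz norm is replaced by a H\"older norm or by any other norm given by a weaker modulus of continuity. In those cases, and for every impulse-time sequence, robustness to modeling errors and robustness to inputs, as defined in Section~\ref{sec:problem}, are equivalent (Theorem~\ref{thm:positive}).

The counterexample rests on a simple difference between the two kinds of uncertainty: a modeling error acts in the same way each time a situation is repeated, whereas a disturbance need not. To exploit it we use invariant cones and expanding circle maps, which are standard tools of hyperbolic dynamics \citep{kh95}. The positive result in arbitrary dimension adapts an idea from the proofs that shadowing is $C^0$-generic, namely to perturb a map so that small cells cover one another \citep{pp99,kmop14}.

\textbf{Notation.} $|x|$ is the Euclidean norm, $|x|_\infty$ the maximum norm, and $B_r=\{x:|x|\le r\}$. The induced Euclidean norm of a matrix $A$ is $\|A\|$, and $\Lip(p)$ is the global Lipschitz constant of a map $p$. The classes $\Ki$ and $\KL$ have their usual meaning. $\F$ is the set of locally Lipschitz maps $\R^n\to\R^n$ that vanish at the origin. We identify $\R^2$, with basis $e_1,e_2$, with the complex plane, so that $\re x$ and $\im x$ are the coordinates of $x$ and $x^2$ is its complex square.

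\section{Problem Statement}
\label{sec:problem}

Let $f,h\in\F$ and let $\gamma$ be a strictly increasing and unbounded sequence of positive times. We write $\Sigma=(f,h,\gamma)$ for the system
\begin{subequations}
\label{eq:sys}
\begin{align}
\dot x(t)&=f(x(t))+u(t), && t\notin\gamma,\\
x(t)&=h(x(t^-))+u(t), && t\in\gamma.
\end{align}
\end{subequations}
Inputs $u$ are measurable and locally bounded. The solution with $x(t_0)=x_0$ is unique and right-continuous, and it jumps at the times in $\gamma\cap(t_0,\infty)$. For an interval $I$ and $\rho_1,\rho_2\in\Ki$, let
\begin{align*}
\|u_I\|_\infty&=\max\Big\{\esssup_{I}|u|,\ \sup_{\gamma\cap I}|u|\Big\},\\
\|u_I\|_{\rho_1,\rho_2}&=\int_I\rho_1(|u(s)|)\,ds+\sum_{s\in\gamma\cap I}\rho_2(|u(s)|),\\
\|u_I\|_*&=\max\Big\{\sup_{t}\int_{I\cap[t,t+1]}|u(s)|\,ds,\ \sup_{\gamma\cap I}|u|\Big\}.
\end{align*}
We omit $I$ when $I=[0,\infty)$. Note that $\|u_I\|_*\le\|u_I\|_\infty$, and that $\|u_I\|_*\le\|u_I\|_{\rho_1,\rho_2}$ if $\rho_i(s)\ge s$ for $i=1,2$ and all $s$. Every estimate below is understood to include the existence of the solution on the interval concerned.

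\begin{defin}
The system $\Sigma$ is
\begin{enumerate}[a)]
\item 0-GUAS if, for some $\beta\in\KL$, the zero-input solutions satisfy $|x(t)|\le\beta(|x_0|,t-t_0)$ for $t\ge t_0\ge0$;
\item UBEBS if, for some $\alpha,\rho_1,\rho_2\in\Ki$ and $c_0\ge0$, all solutions satisfy, for $t\ge t_0\ge0$,
\[
\alpha(|x(t)|)\le|x_0|+\|u_{(t_0,t]}\|_{\rho_1,\rho_2}+c_0;
\]
\item iISS if the same holds with $|x_0|+c_0$ replaced by $\beta(|x_0|,t-t_0)$ for some $\beta\in\KL$;
\item CICS if every bounded solution whose input satisfies $\lim_{t\to\infty}\|u_{[t,\infty)}\|_\infty=0$ converges to zero;
\item TS if for each $r>0$ there is $\delta>0$ such that $|x_0|<\delta$ and $\|u\|_\infty<\delta$ imply $|x(t)|<r$ for $t\ge t_0\ge0$;
\item bounded-energy-input converging-state (BEICS) if, for some $\rho_1,\rho_2\in\Ki$, every solution with $\|u\|_{\rho_1,\rho_2}<\infty$ converges to zero.
\end{enumerate}
\end{defin}

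A \emph{modulus} is a concave function $\omega\in\Ki$. We measure a modeling error $p\in\F$ by
\[
[p]_\omega=\sup_{x\ne y}\frac{|p(x)-p(y)|}{\omega(|x-y|)}.
\]
By concavity, $\omega(s)/s$ is nonincreasing. If it is bounded, we say that $\omega$ is of \emph{Lipschitz type}; then $\Lip(p)$ is at most a constant times $[p]_\omega$. Otherwise $\omega(s)/s\to\infty$ as $s\to0$, as for the H\"older moduli $s^a$ with $0<a<1$.

To compare the two kinds of uncertainty we use the same semiglobal practical estimate for both \citep[cf.][Chapter~7]{gst12}:
\begin{equation}
\label{eq:sp}
|x(t)|\le\beta(|x_0|,t-t_0)+r,\quad t\ge t_0\ge0,\ |x_0|\le R.
\end{equation}

\begin{defin}
\label{def:robust}
The system $\Sigma$ is
\begin{enumerate}[a)]
\item \emph{input-robust} if there is $\beta\in\KL$ such that for all $R,r>0$ there is $\delta>0$ for which (\ref{eq:sp}) holds whenever $\|u\|_*\le\delta$;
\item \emph{$\omega$-robust} if there is $\beta\in\KL$ such that for all $R,r>0$ there is $\varepsilon>0$ for which (\ref{eq:sp}) holds for the zero-input solutions of $(f+q,h+p,\gamma)$ whenever $p,q\in\F$ and $[p]_\omega,[q]_\omega\le\varepsilon$.
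\end{enumerate}
\end{defin}

In particular, $\Sigma$ is $\omega$-robust if all models near it are 0-GUAS with a common $\beta$. This asks much more than 0-GUAS of $\Sigma$ alone. The question we address is whether it is enough for TS, CICS and, under UBEBS, iISS.

\section{Main results}
\label{sec:main}

In Sections~\ref{sec:eqs}--\ref{sec:neg} we take $n=2$ and show that the answer is negative for moduli of Lipschitz type. In Section~\ref{sec:pos} we show that it is positive for all other moduli, and for every modulus if $n=1$.

\subsection{Impulsive system equations}
\label{sec:eqs}

Time will be divided into blocks, each containing two bursts of impulses. The first burst flattens the set of possible states onto a curve. The second doubles, many times, the polar angle of those states that remain near the unit circle. In the following block the state collapses unless the resulting angle is close to a requested one, and two different angles are requested in turn. A modeling error can change the resulting angle completely, but it does so in the same way in consecutive blocks. It therefore cannot meet both requests, whereas a tiny input can.

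\emph{The flow map.} Set $b=1/10$, $\nu=10^{-3}$, $\Lambda=10^6$ and $m=10^8$. Let $A$ be the matrix defined by
\[
e^{At}=\Phi(t):=\nu^{t}\begin{pmatrix}\cos2\pi t&-m^{-1}\sin2\pi t\\ m\sin2\pi t&\cos2\pi t\end{pmatrix}.
\]
Since $|\Phi(1/4)e_1|>10\Lambda$, for $\ell\in\{0,1\}$ there is $s_\ell\in(0,1/4)$ with $|\Phi(s_\ell)e_1|=10\Lambda^\ell$. The matrices $G_\ell=\Lambda^{-\ell}\Phi(s_\ell)$ satisfy
\begin{equation}
\label{eq:G}
|bG_\ell e_1|=1,\qquad |G_\ell e_2|<1,\qquad \|G_\ell\|\le11.
\end{equation}
As $|G_0e_2|<1<|G_0e_1|$, there is a unit vector $c_2$ such that $c_1:=G_0c_2$ is also a unit vector. We have $d:=|c_1-c_2|>0$ because $G_0$ has no real eigenvalue. Moreover $\im c_1\ne0$, because $|G_0^{-1}e_1|=10\nu^{-2s_0}>1$. With $T_1=1$, $T_2=1+s_0$ and $z=\nu c_1$,
\[
\Phi(T_i)c_i=z,\qquad\|\Phi(T_i)\|\le11\nu,\qquad i=1,2.
\]
Fix $\varrho>0$ so small that $10\varrho\le|\im z|$ and that every point of
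\[
P_i:=\{x:|\Phi(T_i)x-z|\le3\varrho\}
\]
lies within $d/100$ of $c_i$. Then $\varrho\le10^{-4}$, both sets $P_i$ lie in the ring $\Ring:=\{x:\big||x|-1\big|\le0.07\}$, and for $x\in P_1$, $x'\in P_2$,
\begin{equation}
\label{eq:sep}
|x-x'|\ge0.98\,d,\qquad\big||x|-|x'|\big|\le0.02\,d.
\end{equation}

\emph{The jump map.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $g:\R\to[0,2]$ be smooth and nondecreasing, with
\[
g(s)=0\ \text{ if }s\le0.9,\qquad g(s)=10s-9\ \text{ if }|s-1|\le0.08.
\]
Define the $C^\infty$ map
\begin{align}
h_0(x)={}&\chi(|x-z|/\varrho)\,(be_1+x-z)\notag\\
&+\chi(4|x|)\,b\,g(\re x/b)\,e_1\notag\\
&+\chi(|x|/10)\,g(|x|)\,x^2/|x|^2.\label{eq:h0}
\end{align}
The three terms are supported in the disjoint sets $\{|x-z|\le2\varrho\}$, $\{0.09\le|x|\le0.5\}$ and $\{0.9\le|x|\le20\}$. Their norms are at most $0.2$, $0.2$ and $2$, respectively. For $J\subset\Z$ let
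\[
h_J(x)=\sum_{j\in J}\Lambda^jh_0(\Lambda^{-j}x).
\]
The summands have disjoint supports, because $h_0$ vanishes outside $\{0.0008\le|x|\le20\}$. Hence $h_J\in\F$ and $\Lip(h_J)\le\Lip(h_0)$. The summands with $j>0$ vanish on $B_{10}$. Those with $j<0$ are supported in $B_{20/\Lambda}$ and take values in $B_{2/\Lambda}$.

\emph{The impulse times.} A \emph{burst of size $N$} is a time interval $(t,t+1]$ with impulses at $t+k/N$, $k=1,\dots,N$. A \emph{rest} is an interval without impulses. A \emph{block of type $(i,\ell)$ and size $N$} consists of a rest of length $T_i$, a burst of size $N$, a rest of length $s_\ell$ and a second burst of size $N$, in this order.

Fix any sequence of natural numbers $N_k\to\infty$, for instance $N_k=k$. For $\ell\in\{0,1\}$, the sequence $\gamma_\ell$ is obtained by concatenating \emph{periods} from time $0$ on. The $k$-th period consists of seven blocks of size $N_k$, of types
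\begin{equation}
\label{eq:period}
(1,0),\,(2,0),\,(1,0),\ \ (1,0),\,(2,0),\,(1,0),\ \ (1,\ell).
\end{equation}
All periods have the same length $\Theta$. The $k$-th one starts at $t_k=(k-1)\Theta$, which is an impulse time if $k\ge2$.

\emph{The open set.} For a number $\varepsilon>0$ to be fixed shortly, let $\Nb(J,\ell)$ be the set of all systems
\[
(A+q,\ h_J+p,\ \gamma_\ell),\qquad p,q\in\F,\quad\Lip(p),\Lip(q)<\varepsilon,
\]
where $A+q$ is the map $x\mapsto Ax+q(x)$. Let $\varphi_t$ denote the flow of this map. Under zero input, one step of a burst of size $N$ and a whole block of type $(i,\ell)$ act through
\[
F=(h_J+p)\circ\varphi_{1/N},\qquad K_{i,\ell}=F^N\circ\varphi_{s_\ell}\circ F^N\circ\varphi_{T_i}.
\]
Set $L=2(\Lip(h_0)+1)$ and fix $\eta>0$ with
\begin{equation}
\label{eq:eta}
\eta\le1/\Lambda,\qquad(1+3L)\eta\le\varrho/2.
\end{equation}
We now fix $\varepsilon\in(0,1)$ and $N_*\ge3$ so that the following hold for all $J$, all admissible $p,q$ and all $N\ge N_*$.
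\begin{enumerate}[(E1)]
\item $\Lip(\varphi_t-\Phi(t))\le\eta$ for $0\le t\le2$.
\item $\Lip(F)\le L$, and $|F-h_J|\le\eta$ on $B_{10}$.
\item Suppose that $0\in J$. On the rectangle
\[
Q=\{x:|\re x/b-1|\le0.08,\ |\im x|\le0.01\},
\]
the map $x\mapsto F(x)-(10\re x-9b)e_1$ is $\eta$-Lipschitz for $|\cdot|_\infty$.
\item Suppose that $0\in J$. In the polar coordinates $x=(1+v)(\cos w,\sin w)$, the restriction of $F$ to $\Ring$ lifts to a map
\[
\hat F(v,w)=(10v,2w)+E(v,w)
\]
on the strip $Z=[-0.07,0.07]\times\R$, where $|E|_\infty\le\eta$ and $E$ is $\eta$-Lipschitz for $|\cdot|_\infty$.
\item $12L^32^{2-N}<d/2$, and $2\varepsilon M\le1$ with $M=e^{3(\|A\|+1)}$.
\end{enumerate}
Such a choice is possible. Variation of constants gives $\Lip(\varphi_t-\Phi(t))=O(\varepsilon)$ and $\Lip(\varphi_{1/N}-\mathrm{id})=O(1/N)$, whence (E1) and (E2). If $0\in J$, then $h_J$ coincides with the smooth map $h_0$ near $Q$ and $\Ring$. There $F-h_0$ tends to zero, together with its Lipschitz constant, as $\varepsilon\to0$ and $N\to\infty$. Since $h_0$ satisfies (E3) and (E4) with zero remainders, and polar coordinates are smooth near $\Ring$ and $h_0(\Ring)$, these two conditions follow.

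\begin{rem}
\label{rem:scale}
For $j\in\Z$, the change of variables $x\mapsto\Lambda^{-j}x$ preserves $A$, replaces $J$ by $J-j$, and preserves the Lipschitz constants of the modeling errors. Any statement proved for arbitrary $J,p,q$ can therefore be applied to the variable $\Lambda^{-j}x$. We then say that it is applied \emph{at scale $j$}.\mer
\end{rem}

The next lemma collects the elementary properties of $F$. Let
\[
S=B_{3/\Lambda}\cup\{x\in B_{1/4}:|\im x|\le3\varrho\}.
\]

\begin{lema}
\label{lem:F}
Let $N\ge N_*$.
\begin{enumerate}[a)]
\item $F(B_{10})\subset B_3$. If $0\notin J$, then $F(B_{10})\subset B_{3/\Lambda}$.
\item If $|x|\le0.09$ and $|x-z|\ge2\varrho$, then $F(x)\in B_{3/\Lambda}$. In particular, $F(B_{40/\Lambda})\subset B_{3/\Lambda}$.
\item $F(B_{1/4})\subset S$. If $0\in J$ and $x\in S\setminus B_{40/\Lambda}$, then $|F(x)-b\,g(\re x/b)e_1|\le\eta$.
\item If $x\in B_{10}$ and $F(x)\in\Ring$, then $x\in\Ring$.
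\item If $a\in[0,2]$ and $|y-bae_1|\le\eta$, then $\Lambda^{-\ell}\varphi_{s_\ell}(y)$ lies within $12\eta$ of the point $abG_\ell e_1$, whose norm is $a$.
\end{enumerate}
\end{lema}

\begin{proof}
Items a) and b) follow from (E2), $\eta\le1/\Lambda$, and the supports and ranges listed after (\ref{eq:h0}).

On $B_{1/4}$ we have $|h_0|\le0.2$ and $|\im h_0|\le2\varrho$. Since $\eta\le\varrho$, this gives the first part of c). The first term of (\ref{eq:h0}) is supported in $\{|\im x|\ge8\varrho,\ |x|\ge0.0008\}$, which does not meet $S$. Thus only the second term is active on $S\setminus B_{40/\Lambda}$, which gives the rest of c).

In d), $|h_J(x)|$ is within $0.08$ of $1$. Hence $|h_J(x)|=g(|x|)$, and $x\in\Ring$ by the monotonicity of $g$. Item e) follows from (\ref{eq:G}) and (E1).\qed
\end{proof}

\subsection{All nearby models are 0-GUAS and UBEBS}
\label{sec:stab}

\begin{lema}
\label{lem:stab}
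Let $J\subset\{0,-1,-2,\dots\}$ and $\ell\in\{0,1\}$. There exist $C,\kappa>0$ such that every system in $\Nb(J,\ell)$ is UBEBS and its zero-input solutions satisfy
\begin{equation}
\label{eq:exp}
|x(t)|\le Ce^{-\kappa(t-t_0)}|x_0|,\qquad t\ge t_0\ge0.
\end{equation}
\end{lema}

\begin{proof}
In the two claims below, $J\subset\Z$ is arbitrary and all blocks have the same size $N\ge N_*$.

\begin{claim}
\label{clm:test}
$K_{i,\ell}(B_3)\subset B_{3\Lambda^\ell}$. If $x\in B_3\setminus P_i$, then $K_{i,0}(x)\in B_{3/\Lambda}$.
\end{claim}
\textbf{Proof of Claim~\ref{clm:test}:}
Let $x\in B_3$. By (E1), $|\varphi_{T_i}(x)|\le3(11\nu+\eta)<0.09$. By Lemma~\ref{lem:F}c), the state after the first burst is in $S\subset B_{1/4}$. After the second rest it is in $B_{3\Lambda^\ell}$, and this disc is invariant under $F$ by Lemma~\ref{lem:F}a) at scale $\ell$.

If $x\notin P_i$, then $|\varphi_{T_i}(x)-z|\ge3\varrho-3\eta\ge2\varrho$. By Lemma~\ref{lem:F}b), the state after the first burst is in $B_{3/\Lambda}$. For $\ell=0$ it is then in $B_{40/\Lambda}$ after the second rest, and in $B_{3/\Lambda}$ after the second burst.\mer

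\begin{claim}
\label{clm:key}
There are no $x,x'\in B_3$ and $i,i'\in\{1,2\}$ such that $K_{i,0}(x)\in P_1$ and $K_{i',0}(x')\in P_2$.
\end{claim}
\textbf{Proof of Claim~\ref{clm:key}:}
Suppose that there are. Then $0\in J$ by Lemma~\ref{lem:F}a). Denote the states during the two bursts by
\begin{align*}
y_k&=F^k(\varphi_{T_i}(x))\in S, && 1\le k\le N,\\
\xi_k&=F^k(\varphi_{s_0}(y_N))\in B_3, && 0\le k\le N,
\end{align*}
and define $y_k'$, $\xi_k'$ in the same way from $x'$ and $i'$.

We first locate these points by going backwards in time. Since $\xi_N\in\Ring$, Lemma~\ref{lem:F}d) gives $\xi_k\in\Ring$ for all $k$. In particular $y_N\notin B_{3/\Lambda}$. By Lemma~\ref{lem:F}b) and c), $|y_N-bae_1|\le\eta$ for some $a\in[0,2]$, and by e), $|a-1|\le0.07+12\eta$. Hence $y_N\in Q$.

Next, let $k\ge1$ and $y_{k+1}\in Q$. Items b) and c) give $y_k\notin B_{40/\Lambda}$ and $|g(\re y_k/b)-1|\le0.08+10\eta$. Thus $|\re y_k/b-1|\le0.01$ and $|\im y_k|\le3\varrho$, so that $y_k\in Q$. Consequently $y_k\in Q$ for all $k$. The same conclusions hold for the primed points.

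Let $\Delta_k=y_k-y_k'$. By (E3), for $1\le k<N$,
\begin{equation}
\label{eq:cone}
\begin{aligned}
|\re\Delta_{k+1}-10\re\Delta_k|&\le\eta|\Delta_k|_\infty,\\
|\im\Delta_{k+1}|&\le\eta|\Delta_k|_\infty.
\end{aligned}
\end{equation}

\emph{Case 1: $|\im\Delta_k|>|\re\Delta_k|$ for all $k<N$.} Then (\ref{eq:cone}) gives $|\Delta_{k+1}|_\infty\le\eta|\Delta_k|_\infty$ for $k\le N-2$. As $|\Delta_1|_\infty\le0.02$, it follows that $|\Delta_{N-1}|\le\eta^{N-2}$. Using $\Lip(\varphi_{s_0})\le12$, $L\eta\le1/2$ and (E5), we obtain
\[
|\xi_N-\xi_N'|\le12L^{N+1}\eta^{N-2}\le12L^32^{2-N}<d/2.
\]
This contradicts (\ref{eq:sep}).

\emph{Case 2: $|\im\Delta_k|\le|\re\Delta_k|$ for some $k<N$.} Then (\ref{eq:cone}) gives $|\re\Delta_{k+1}|\ge9|\re\Delta_k|$ and hence $|\im\Delta_{k+1}|\le\eta|\re\Delta_{k+1}|$. By induction, $|\im\Delta_N|\le\eta|\re\Delta_N|$.

Let $\bar e=bG_0e_1$, a unit vector, and $\lambda=\re\Delta_N/b$. By (\ref{eq:G}) and (E1),
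\[
|\xi_0-\xi_0'-\lambda\bar e|\le\eta|\lambda|.
\]
By Lemma~\ref{lem:F}e), the segment joining $\xi_0$ and $\xi_0'$ lies within $12\eta$ of the radial segment $[0.92,1.08]\,\bar e$. Applying the mean value theorem along it, we find polar coordinates $(v,w)$ and $(v',w')$ of $\xi_0$ and $\xi_0'$ with
\[
|v-v'-\lambda|\le20\eta|\lambda|,\qquad|w-w'|\le20\eta|\lambda|.
\]
In particular $|w-w'|\le|v-v'|$. By (E4), and because $2+\eta\le10-\eta$, this inequality is preserved when $\hat F$ is applied to two points of $Z$. As all $\xi_k,\xi_k'$ lie in $\Ring$, it still holds after $N$ steps. Therefore $|\xi_N-\xi_N'|\le3\big||\xi_N|-|\xi_N'|\big|$, which again contradicts (\ref{eq:sep}).\mer

We deduce that
\begin{equation}
\label{eq:triple}
K_{1,0}\circ K_{2,0}\circ K_{1,0}(B_3)\subset B_{3/\Lambda}.
\end{equation}
Indeed, let $x\in B_3$, $x'=K_{1,0}(x)$ and $x''=K_{2,0}(x')$. Both points lie in $B_3$, and by Claim~\ref{clm:key} either $x''\notin P_1$ or $x'\notin P_2$. In the first case, $K_{1,0}(x'')\in B_{3/\Lambda}$ by Claim~\ref{clm:test}. In the second, Claim~\ref{clm:test} gives $x''\in B_{3/\Lambda}$, and the same claim at scale $-1$ gives $K_{1,0}(x'')\in B_{3/\Lambda}$.

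Fix $k_0\ge2$ such that $N_k\ge N_*$ for $k\ge k_0$. By (\ref{eq:period}), (\ref{eq:triple}), Claim~\ref{clm:test} and Remark~\ref{rem:scale}, a period with $k\ge k_0$ maps $B_{3\Lambda^j}$ into $B_{3\Lambda^{j-1}}$ for every $j\in\Z$. Hence, under zero input,
\begin{equation}
\label{eq:decay}
|x(t_{k+l})|\le\Lambda^{1-l}|x(t_k)|,\qquad k\ge k_0,\ l\ge0.
\end{equation}
It remains to bound the overshoot. Lemma~\ref{lem:F}a), applied at the scale $j$ with $10\Lambda^{j-1}<|x|\le10\Lambda^j$, gives $|F^l(x)|\le\Lambda|x|$ for all $l$. The transition between two instants of one period is composed of at most $14$ powers of $F$, a bounded number of flows of duration at most $3$, and at most one further jump. It thus multiplies the norm by at most a constant independent of $k\ge k_0$, $p$ and $q$. The same is true on $[0,t_{k_0}]$, which contains a fixed finite number of impulses. Together with (\ref{eq:decay}), this proves (\ref{eq:exp}).

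Finally, consider an arbitrary input. Let $\sigma_0=t_0$ and let $\sigma_1<\sigma_2<\cdots$ be the impulse times after $t_0$. Since $\sigma_{l+1}-\sigma_l\le3$, we have $|x(t)|\le M(|x(\sigma_l)|+\int_{\sigma_l}^t|u|)$ on $[\sigma_l,\sigma_{l+1})$. As $|h_J|\le2$ and $2\varepsilon M\le1$,
\begin{equation}
\label{eq:rec}
|x(\sigma_{l+1})|\le2+\tfrac12|x(\sigma_l)|+\int_{\sigma_l}^{\sigma_{l+1}}|u|+|u(\sigma_{l+1})|.
\end{equation}
It follows that $|x(t)|/M\le|x_0|+\|u_{(t_0,t]}\|_{\mathrm{id},\mathrm{id}}+4$, so the system is UBEBS.\qed
\end{proof}

\subsection{TS, CICS and iISS fail on an open set}
\label{sec:neg}

\begin{teo}
\label{thm:open}
Let $J=\{0,-1,-2,\dots\}$. Every system in the Lipschitz-open set $\Nb(J,1)$ has the following properties.
\begin{enumerate}[i)]
\item It is UBEBS, and it satisfies the exponential estimate (\ref{eq:exp}) under zero input, with $C$ and $\kappa$ independent of the system.
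\item For all $\rho_1,\rho_2\in\Ki$ and $\delta>0$ there is an input with $\|u\|_\infty<\delta$ and $\|u\|_{\rho_1,\rho_2}<\delta$ such that the solution with $x(0)=0$ satisfies $|x(t)|=1$ for some $t$.
\item It has none of the properties TS, CICS, BEICS and iISS.
\end{enumerate}
\end{teo}

\begin{teo}
\label{thm:smooth}
Every system in the Lipschitz-open set $\Nb(\{0\},0)$ satisfies item i) of Theorem~\ref{thm:open} and is neither CICS nor iISS. The center of this set has a linear flow map and a compactly supported $C^\infty$ jump map.
\end{teo}

Both theorems follow from the fact that a single, exponentially small impulse of the input decides the outcome of a block.

\begin{lema}
\label{lem:steer}
Fix admissible $p,q$ and a block of type $(i,\ell)$ and size $N\ge N_*$, and suppose that $0,\ell\in J$. There is a point $x^*\in P_i$, called the entry point of the block, with the following property. For every $\zeta\in\Ring$, some input steers the state from $x^*$ at the beginning of the block to $\Lambda^\ell\zeta$ at its end. This input vanishes except at the first impulse time of the second burst, where its norm is at most $15\Lambda^\ell(2/3)^N$.
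\end{lema}

\begin{proof}
For $\theta\in[-1,1]$ let $y(\theta)=(b+\theta\varrho/2)e_1\in S$ and
\[
H(\theta)=\Lambda^{-\ell}\big|F^N\circ\varphi_{s_\ell}\circ F^{N-1}(y(\theta))\big|.
\]
We show that $H(-1)<1<H(1)$. The second burst is always considered at scale $\ell$.

If $x\in S$ and $\re x\ge b+\varrho/2$, then by Lemma~\ref{lem:F}c) the point $F(x)\in S$ is within $\eta$ of $bae_1$ for some $a\in[1+50\varrho,2]$. In particular $\re F(x)\ge b+\varrho/2$, and the argument can be repeated. By Lemma~\ref{lem:F}e), the orbit of $y(1)$ starts the second burst in the annulus $\{1+\varrho\le|x|\le3\}$. This annulus is invariant under $F$, since $g(1+\varrho)-\eta\ge1+\varrho$. Thus $H(1)>1$.

If $x\in S$ and $\re x\le b-\varrho/2$, then $F(x)$ is in $B_{3/\Lambda}$ or within $\eta$ of $bae_1$ for some $a\in[0,1-50\varrho]$. In both cases $\re F(x)\le b-\varrho/2$. The orbit of $y(-1)$ therefore starts the second burst in $B_{1-\varrho}$. This disc is invariant, since $\max\{0.2,g(1-\varrho)\}+\eta\le1-\varrho$. Thus $H(-1)<1$. By continuity, there is $y=y(\theta)$ with $H(\theta)=1$.

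Next we find $x^*\in P_i$ with $F(\varphi_{T_i}(x^*))=y$. For $\mu\in B_\varrho$, the point $x_\mu=\Phi(T_i)^{-1}(z+\mu)$ lies in $P_i$. Since $h_J(z+\mu)=be_1+\mu$, conditions (E1), (E2) and (\ref{eq:eta}) give
\[
F(\varphi_{T_i}(x_\mu))=be_1+\mu+D(\mu),\quad|D(\mu)|\le(1+3L)\eta\le\varrho/2,
\]
with $D$ continuous. By Brouwer's theorem, the map $\mu\mapsto y-be_1-D(\mu)$ has a fixed point in $B_\varrho$. We take the corresponding $x_\mu$ as $x^*$.

Let $\xi_0,\dots,\xi_N\in B_3$ be the states, at scale $\ell$, of the zero-input solution from $x^*$ during the second burst. Since $|\xi_N|=1$, Lemma~\ref{lem:F}d) shows that all of them lie in $\Ring$. They thus have lifts $\hat\xi_k\in Z$ with $\hat\xi_{k+1}=\hat F(\hat\xi_k)$.

Every $\hat\zeta\in Z$ has an $\hat F$-preimage in $Z$, because
\[
\hat\xi\mapsto\mathrm{diag}(1/10,1/2)\,\big(\hat\zeta-E(\hat\xi)\big)
\]
is a contraction of $Z$ into itself. Moreover, $\hat F$ multiplies $|\cdot|_\infty$-distances in $Z$ by at least $2-\eta\ge3/2$. Choose a lift $\hat\zeta_N$ of $\zeta$ with $|\hat\zeta_N-\hat\xi_N|_\infty\le\pi$, and successive preimages $\hat\zeta_{N-1},\dots,\hat\zeta_1\in Z$. Then $|\hat\zeta_1-\hat\xi_1|_\infty\le\pi(2/3)^{N-1}$. The point $\zeta_1$ with polar coordinates $\hat\zeta_1$ satisfies
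\[
|\zeta_1-\xi_1|\le3\pi(2/3)^{N-1}\le15(2/3)^N.
\]
The input with value $\Lambda^\ell(\zeta_1-\xi_1)$ at the first impulse time of the second burst, and zero elsewhere, is as required.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:open}.}
Item i) is Lemma~\ref{lem:stab}. Let $j\in\N$ and $k\ge k_0$. For $l=0,\dots,j-1$, apply Lemma~\ref{lem:steer} at scale $l-j$ to the seven blocks of period $k+l$. This is allowed because $J$ contains all nonpositive integers. As the target of each block take the entry point of the next one, and as the target of the last block take $e_1$. These targets are admissible, since $P_i\subset\Ring$ and the last block of each period raises the scale by one.

We obtain a point $x^*$ with $|x^*|\le2\Lambda^{-j}$ and an input that steers $x(t_k)=x^*$ to $x(t_{k+j})=e_1$. This input is nonzero at no more than $7j$ instants, and its values have norm at most
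\[
\delta_k:=15\sup_{l\ge k}(2/3)^{N_l},
\]
which tends to zero as $k\to\infty$.

Now take any solution whose input vanishes from some time on. By (\ref{eq:exp}), $|x(t_k)|\le\Lambda^{-j}$ for all large $k$. An additional input value of norm at most $3\Lambda^{-j}$ at the impulse time $t_k$ then places the state at $x^*$, from where it is steered to $e_1$. The magnitude and the energy of the whole maneuver are at most
\[
\max\{3\Lambda^{-j},\delta_k\}\quad\text{and}\quad\rho_2(3\Lambda^{-j})+7j\rho_2(\delta_k).
\]
Both are less than $\delta$ if first $j$ and then $k$ are chosen large. Applied to the zero solution, this proves ii). Item ii) excludes TS. It also excludes iISS, which would give $\alpha(1)<\delta$ for every $\delta>0$.

Given $\rho_1,\rho_2$, repeat the maneuver indefinitely with $\delta=2^{-1},2^{-2},\dots$ The resulting input tends to zero and has finite energy. The solution is bounded by (\ref{eq:rec}), and it equals $e_1$ at arbitrarily large times. Hence the system is neither CICS nor BEICS.\qed

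\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:smooth}.}
Item i) is again Lemma~\ref{lem:stab}. Let $k\ge k_0$ and apply Lemma~\ref{lem:steer} at scale $0$ to all blocks after $t_k$, the target of each being the entry point of the next. This gives a solution with $x(t_l)\in\Ring$ for all $l\ge k$. In period $l$ its input has at most seven nonzero values, of norm at most $\delta_l$. The solution is bounded by (\ref{eq:rec}), so CICS fails.

If the system were iISS, then for all $j\in\N$ and $k\ge k_0$,
\[
\alpha(1/2)\le\beta(2,j\Theta)+7j\rho_2(\delta_k).
\]
Letting $k\to\infty$ and then $j\to\infty$ gives a contradiction.\qed

\begin{rem}
The set $\Nb(\{0\},0)$ contains systems with real-analytic maps. It suffices to convolve $h_0$ with a narrow Gaussian kernel and to subtract the value at the origin.\mer
\end{rem}

\subsection{The dimension and the topology are optimal}
\label{sec:pos}

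Every system in Theorems~\ref{thm:open} and~\ref{thm:smooth} is planar and is $\omega$-robust for all moduli of Lipschitz type. The next result shows that neither feature can be improved.

\begin{teo}
\label{thm:positive}
Let $f,h\in\F$, let $\gamma$ be any impulse-time sequence, and let $\omega$ be a modulus. Suppose that $n=1$ or that $\omega$ is not of Lipschitz type. Then $\Sigma=(f,h,\gamma)$ is $\omega$-robust if and only if it is input-robust. When these equivalent conditions hold, $\Sigma$ is TS and CICS, and if it is UBEBS then it is also iISS and BEICS.
\end{teo}

The main step is to show that, on time windows of a given length, a single smooth error in the jump map accounts for all sufficiently small inputs, however many impulses occur.

\begin{lema}
\label{lem:window}
Under the assumptions of Theorem~\ref{thm:positive}, let $\Sigma$ be $\omega$-robust with function $\beta$. For all $R,T>0$ and $r\in(0,1]$ there is $\delta>0$ such that
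\begin{equation}
\label{eq:window}
|x(t)|\le\beta(|x_0|+r,t-t_0)+\beta(r,0)+2r
\end{equation}
whenever $|x_0|\le R$, $0\le t-t_0\le T$ and $\|u\|_*\le\delta$.
\end{lema}

\begin{proof}
Let $\varepsilon$ correspond to $R+1$ and $r$ in Definition~\ref{def:robust}b), and set $R'=2\beta(R+1,0)+3$. Modify $f$ and $h$ outside $B_{R'}$ so that they become globally Lipschitz, with constant $L_1$. This does not affect the zero-input solutions of $(f,h+p,\gamma)$ with $[p]_\omega\le\varepsilon$ that start in $B_{R+1}$, since they stay in $B_{R'}$. Solutions that satisfy (\ref{eq:window}) stay in $B_{R'}$ as well. It is therefore enough to treat the modified system.

Consider a solution on $[t_0,t]$ as in the statement. Let $\sigma_1<\dots<\sigma_N$ be the impulse times in $(t_0,t]$, with $N\ge0$, and set $\sigma_0=t_0$ and $\sigma_{N+1}=t$. Write $x_k=x(\sigma_k)$ and $y_k=x(\sigma_k^-)$ for $1\le k\le N$, and $y_{N+1}=x(t)$. Let $\psi_k$ be the flow of $f$ over the time $\sigma_{k+1}-\sigma_k$. With $M_1=e^{L_1T}$ and $\delta'=M_1(T+1)\delta\ge\delta$, Gronwall's inequality gives $\Lip(\psi_k^{-1})\le M_1$ and
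\begin{equation}
\label{eq:pseudo}
|y_{k+1}-\psi_k(x_k)|\le\delta',\qquad|x_k-h(y_k)|\le\delta',
\end{equation}
for $0\le k\le N$ and $1\le k\le N$, respectively.

\emph{Case 1: $\omega$ is not of Lipschitz type.} Let $K=5\sqrt n\,(L_1+2M_1+1)$. For $\lambda>0$ put $a=5\sqrt n\,\lambda$ and
\[
p(\xi)=K\lambda\big(\sin(\xi^{(1)}/\lambda),\dots,\sin(\xi^{(n)}/\lambda)\big),
\]
where $\xi^{(i)}$ are the coordinates of $\xi$. We have
\[
|p(\xi)-p(\xi')|\le2\sqrt n\,K\min\{|\xi-\xi'|,\lambda\}.
\]
By concavity, $[p]_\omega\le2\sqrt n\,K\lambda/\omega(\lambda)$, which tends to zero with $\lambda$. Fix $\lambda$ so that $[p]_\omega\le\varepsilon$ and $2M_1a\le r$, and then $\delta$ so that $\delta'\le a$.

Given $y\in\R^n$, consider the cube of side $\pi\lambda$ centered at a point of $2\pi\lambda\Z^n$ nearest to $y$. All its points are within $a$ of $y$, so that $|h-h(y)|\le L_1a$ on it. On its two faces orthogonal to the $i$-th axis, the $i$-th component of $p$ equals $-K\lambda$ and $K\lambda$. Recall the Poincar\'e--Miranda theorem: a continuous map from a cube to $\R^n$ has a zero if, for each $i$, its $i$-th component is nonpositive on one of these two faces and nonnegative on the other. Since $K\lambda-L_1a=(2M_1+1)a$, it yields
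\begin{equation}
\label{eq:cover}
(h+p)(y+B_a)\supset h(y)+B_{(2M_1+1)a}.
\end{equation}

Starting with $z_{N+1}=y_{N+1}$, we select points $z_k\in y_k+B_a$ backwards. Given $z_{k+1}$, (\ref{eq:pseudo}) shows that
\[
|\psi_k^{-1}(z_{k+1})-x_k|\le2M_1a.
\]
If $k\ge1$, then (\ref{eq:pseudo}) and (\ref{eq:cover}) provide $z_k\in y_k+B_a$ with $(h+p)(z_k)=\psi_k^{-1}(z_{k+1})$. For $k=0$ we obtain the initial state $\psi_0^{-1}(z_1)$, which is within $r$ of $x_0$. The zero-input solution of $(f,h+p,\gamma)$ that starts from it at time $t_0$ equals $x(t)$ at time $t$. Hence (\ref{eq:sp}) implies (\ref{eq:window}).

\emph{Case 2: $n=1$.} Choose a smooth compactly supported function $\vartheta$ with $\vartheta(0)=0$ and $\vartheta=\sgn h$ on the compact set $\{y\in B_{R'}:|h(y)|\ge r/2\}$. Let $p=\lambda\vartheta$, with $\lambda>0$ so small that $[p]_\omega\le\varepsilon$. Choose $\delta$ so that $(L_1+1)\delta'\le\min\{\lambda,r/2\}$.

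Let $I_k$ be the set of values at time $\sigma_k$ of those zero-input solutions of $(f,h+p,\gamma)$ that start either in $B_{|x_0|}$ at time $t_0$, or in $B_r$ at some time in $[t_0,\sigma_k]$. This set is a union of intervals containing $0$. It is therefore an interval, and it contains $B_r$.

We claim that $x_k\in I_k$ for $0\le k\le N$. This is clear for $k=0$. Suppose that it holds for some $k<N$, and let $y=\psi_k(x_k)$. Then $|y|\le R'$ and $h(y)+p(y)\in I_{k+1}$. By (\ref{eq:pseudo}),
\[
|x_{k+1}-h(y)|\le\min\{\lambda,r/2\}.
\]
If $|h(y)|<r/2$, then $x_{k+1}\in B_r$. Otherwise $x_{k+1}$ lies between $0$ and $h(y)+\lambda\sgn h(y)=h(y)+p(y)$. In both cases $x_{k+1}\in I_{k+1}$, which proves the claim. By (\ref{eq:sp}),
\[
|\psi_N(x_N)|\le\max\{\beta(|x_0|,t-t_0),\beta(r,0)\}+r,
\]
and (\ref{eq:window}) follows from (\ref{eq:pseudo}).\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:positive}.}
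Let $\Sigma$ be $\omega$-robust and put $\hat\beta(s,t)=\beta(2s,t)$. Note that $\beta(s+r,t)\le\hat\beta(s,t)+\beta(2r,0)$. Lemma~\ref{lem:window} thus shows that for all $R,T,r_1>0$ there is $\delta>0$ such that
\begin{equation}
\label{eq:window2}
|x(t)|\le\hat\beta(|x_0|,t-t_0)+r_1
\end{equation}
for $|x_0|\le R$, $0\le t-t_0\le T$ and $\|u\|_*\le\delta$.

Given $R$ and $r$, choose $r_1\le R/2$ with $\hat\beta(2r_1,0)+r_1\le r$, and $T>0$ with $\hat\beta(R,T)\le r_1$. By (\ref{eq:window2}) and induction, $|x(t_0+kT)|\le2r_1$ for all $k\in\N$. Hence $|x(t)|\le r$ for $t\ge t_0+T$. Together with (\ref{eq:window2}), this shows that $\Sigma$ is input-robust.

Conversely, let $\Sigma$ be input-robust, and let $\delta$ correspond to $R$ and $r$. A zero-input solution of $(f+q,h+p,\gamma)$ is a solution of $\Sigma$ for the input equal to $q(x(t))$ off $\gamma$ and to $p(x(t^-))$ on $\gamma$. Let $R''=\beta(R,0)+r+1$ and $[p]_\omega,[q]_\omega\le\delta/\omega(R'')$. If the solution lies in $B_{R''}$ on $[t_0,t)$, then $\|u_{(t_0,t]}\|_*\le\delta$, so (\ref{eq:sp}) holds on $[t_0,t]$. The solution can therefore never leave $B_{R''}$, and $\Sigma$ is $\omega$-robust.

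Assume from now on that $\Sigma$ is input-robust. Then TS is immediate from (\ref{eq:sp}). CICS follows by applying (\ref{eq:sp}) from a late initial time, with $R$ a bound on the solution.

Suppose that $\Sigma$ is also UBEBS. We follow the argument used for strong stability by \citet{hmc19}. Enlarge the gains so that $\rho_i(s)\ge s$, and write $W=\|u_{(t_0,t]}\|_{\rho_1,\rho_2}$. The supremum of $|x(t)|$ over all solutions and times with $|x_0|\le s$ and $W\le s$ is finite by UBEBS, and it tends to zero with $s$ by (\ref{eq:sp}). Hence there is $\bar\alpha\in\Ki$ such that
\begin{equation}
\label{eq:gs}
|x(t)|\le\bar\alpha(\max\{|x_0|,W\}).
\end{equation}

Consider a solution with $|x_0|\le s$ and a time $t$ with $|x(t)|>\bar\alpha(W)$. Then $W<s$, and $|x|\le\bar\alpha(s)$ on $[t_0,t]$. Given $r>0$, let $\delta$ correspond to $\bar\alpha(s)$ and $r$, and choose $T>0$ with $\beta(\bar\alpha(s),T)\le r$. If $t-t_0\ge T\lceil s/\delta\rceil$, then some subinterval of $(t_0,t]$ of length $T$ carries energy at most $\delta$. At its end $|x|\le2r$, and (\ref{eq:gs}) applied from that instant gives $|x(t)|\le\bar\alpha(2r)$.

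Thus the values $|x(t)|$ that exceed $\bar\alpha(W)$ are bounded by $\bar\alpha(|x_0|)$, and they tend to zero as $t-t_0\to\infty$, uniformly for bounded $x_0$. By the standard construction of $\KL$ bounds \citep{lsw96}, there is $\tilde\beta\in\KL$ with
\[
|x(t)|\le\max\{\tilde\beta(|x_0|,t-t_0),\bar\alpha(W)\}.
\]
Applying $\bar\alpha^{-1}$ gives iISS. Finally, BEICS follows by applying the iISS estimate from a late initial time.\qed

\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:open} and~\ref{thm:smooth} show that the nonrobustness found by \citet{hm20a} cannot be removed by a genericity assumption on the flow and jump maps in the Lipschitz topology. Nor can it be ruled out by verifying zero-input stability, even with a common exponential estimate, for all time-invariant models in a Lipschitz or $C^1$ neighborhood of the nominal one. The constants in the construction were chosen for ease of verification, and the resulting radius $\varepsilon$ is very small.

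Theorem~\ref{thm:positive} explains why a new mechanism was needed. A scalar counterexample, such as the original one, is never $\omega$-robust. The theorem also identifies classes of modeling errors that are rich enough to stand in for disturbances. The oscillating error in Lemma~\ref{lem:window} has vanishing amplitude but a fixed, large slope, and so it is small precisely for the moduli that are not of Lipschitz type.

The impulse-time sequence is fixed in Theorems~\ref{thm:open} and~\ref{thm:smooth}, and estimate (\ref{eq:exp}) cannot hold uniformly over all sequences as well as over all nearby models. To see this, let $f,h$ be the maps of one of these systems, with flow $\varphi$. For small $s>0$ the map $\varphi_{-s}\circ h$ is Lipschitz-close to $h$. It reproduces the solutions of the original system if an extra flow time $s$ is inserted after each jump. Uniformity over all sequences would then give
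\[
|x(t)|\le Ce^{-\kappa(t-t_0+sN(t_0,t))}|x_0|,
\]
where $N(t_0,t)$ is the number of impulses in $(t_0,t]$. This is the strong form of 0-GUAS, which together with UBEBS implies iISS for such Lipschitz systems \citep[Theorem~3.1]{hmc19}.

Claim~\ref{clm:key} does rely on the exact repetition of the timing in consecutive blocks. We do not know whether stability that persists under both Lipschitz-small modeling errors and small errors in the impulse times must be robust to inputs.

\end{document}
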